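# A Short Proof of the Time-Shift Theorem for Asynchronous Temporal Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodionova, Lindemann, Morari and Pappas proved that a signal temporal logic formula keeps its truth value when its predicates are shifted in a common direction by individual amounts, each smaller than the absolute value of the asynchronous temporal robustness for that direction. We give a short, self-contained proof for all formulas, in continuous and discrete time, and for finite and infinite robustness. The proof multiplies the truth value of the shifted signal by the robustness of the original signal. A lower bound on this product survives negation and suprema, and therefore every operator of the logic. The same inequality yields soundness and shows that the synchronous temporal robustness bounds the asynchronous one in absolute value.

## 1 Introduction

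A system with *real-time constraints* has to remain correct when its components run somewhat early or late. If the constraints are written in *Signal Temporal Logic* (STL) [8], this tolerance can be estimated by the *asynchronous temporal robustness* $\theta^\pm_\varphi$. One measures how long each predicate keeps its truth value, and combines these durations by suprema and infima along the formula $\varphi$.

It is not evident from this recursion that the resulting number says anything about time shifts. The main theorem of Rodionova, Lindemann, Morari and Pappas [11, Section 5.2] shows that it does. If all predicates are advanced, or all are delayed, by individual amounts below $|\theta^+_\varphi|$ or $|\theta^-_\varphi|$, respectively, then the truth value $\chi_\varphi\in\{\pm1\}$ is unchanged.

In this paper, we derive the theorem from one inequality. If $\mathbf y$ arises from $\mathbf x$ by such shifts, each of size at most $c$, then
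$$\chi_\varphi(\mathbf y,t)\,\theta^\pm_\varphi(\mathbf x,t)\ \ge\ -c$$
for every formula $\varphi$ and time $t$. The constant $c$ is the same for all subformulas, and the inequality does not distinguish satisfaction from violation. As a result, the Until operator needs no argument of its own.

### 1.1 Related Work

Time robustness of STL goes back to Donzé and Maler [3], and its soundness in discrete time was proved in [10]. The proof of the time-shift theorem in [11] is a structural induction with two cases for conjunction and five for Until. These cases depend on the truth value and on which robustness values are infinite, and the Until cases use approximations of suprema and infima followed by exchanges of quantifiers. The proof also draws on two earlier inductive proofs, those of [11, Theorems 4.5 and 4.7].

The shortest earlier proof that we know of is for a two-sided variant in discrete time [12, Theorem 3.2]. It still uses a separate soundness theorem, and it splits conjunction and Until by truth value. It also selects a time at which the supremum in Until is attained. In continuous time there may be no such time, see Example 1.

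Comparing the robustness of one signal with the truth value of another is an established idea. Fainekos and Pappas [4] did so for spatial perturbations, see also [2]. Our inequality says that $\mathbf y$ satisfies $\varphi$ where the robustness of $\mathbf x$ exceeds $c$, and violates $\varphi$ where it is below $-c$. It is thus a temporal counterpart of their guarantee. It is also related to the fact that definite verdicts of three-valued semantics persist when unknown values are resolved [1]. We do not claim these principles as new, and we use no result from these works. Our contribution is the product formulation and the resulting proof.

Preservation of signs by the operators is used for soundness in [5] and, in algebraic generality, in [9]. Those soundness arguments compare two semantics on a single signal. Other notions of robustness against timing errors are studied in [6, 7, 13].

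### 1.2 Contributions and Paper Outline

Our contributions are as follows.

- We prove the asynchronous time-shift theorem of [11] at full strength, including infinite robustness and the closed range of shifts in discrete time. The proof has one induction, whose operator cases all reduce to one elementary fact about suprema. It needs no prior soundness theorem and no limiting argument.
- We obtain soundness and the bound $|\theta^\pm_\varphi|\le|\eta^\pm_\varphi|$ by the synchronous robustness as corollaries. For completeness, we also prove the synchronous time-shift theorem of [11].

The remaining results of [11], including its control design, are not revisited here.

Sections 2 and 3 recall the definitions. Section 4 states the product inequality, Section 5 states the time-shift theorems, and Section 6 concludes. The entire proof of the main theorem consists of Appendices A.1 and B.2.

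## 2 Background on Signal Temporal Logic (STL)

The time domain $\mathbb T$ is $\mathbb R$ or $\mathbb Z$. All times and shifts lie in $\mathbb T$, and intervals of times or shifts are intersected with $\mathbb T$. A *signal* is any map $\mathbf x:\mathbb T\to X\subseteq\mathbb R^n$, with value $x_t$ at time $t$. We write $\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$.

Fix predicates $AP:=\{p_1,\dots,p_L\}$, where $p_k$ stands for $\mu_k(x)\ge0$ with $\mu_k:X\to\mathbb R$. STL formulas are generated by
$$\varphi::=\top\mid p_k\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\varphi_1\,\mathcal U_I\,\varphi_2,$$
where $I$ is an interval of nonnegative times. As usual, $\Diamond_I\varphi:=\top\,\mathcal U_I\,\varphi$.

Two semantics will be built with the same rules:
$$
\begin{aligned}
f_{\neg\varphi}(\mathbf x,t)&:=-f_\varphi(\mathbf x,t),\\
f_{\varphi_1\wedge\varphi_2}(\mathbf x,t)&:=\inf\{f_{\varphi_1}(\mathbf x,t),\,f_{\varphi_2}(\mathbf x,t)\},\\
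f_{\varphi_1\mathcal U_I\varphi_2}(\mathbf x,t)&:=\sup_{t'\in t+I}\ \inf\Big\{f_{\varphi_2}(\mathbf x,t'),\ \inf_{t''\in[t,t')}f_{\varphi_1}(\mathbf x,t'')\Big\}.
\end{aligned}\tag{1}
$$
An empty supremum is the least element of the value set, and an empty infimum is its greatest element.

**Definition 2.1 (Characteristic function [3]).** Set $\chi_\top:=1$. Set $\chi_{p_k}(\mathbf x,t):=1$ if $\mu_k(x_t)\ge0$, and $\chi_{p_k}(\mathbf x,t):=-1$ otherwise. Extend $\chi$ to all formulas by (1), with value set $\{\pm1\}$.

The signal $\mathbf x$ satisfies $\varphi$ at time $t$ if $\chi_\varphi(\mathbf x,t)=1$.

## 3 Temporal Robustness

We recall the two notions from [11]. In each statement, $\pm$ in a superscript or a time shift is read either as $+$ throughout (left robustness) or as $-$ throughout (right robustness).

### 3.1 Synchronous Temporal Robustness

The durations over which $\varphi$ keeps its truth value form the set
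$$D^\pm_\varphi(\mathbf x,t):=\{\tau\ge0:\ \chi_\varphi(\mathbf x,t')=\chi_\varphi(\mathbf x,t)\text{ for all }t'\in t\pm[0,\tau]\},$$
which always contains $0$.

**Definition 3.1 (Synchronous temporal robustness).** Set
$$\eta^\pm_\varphi(\mathbf x,t):=\chi_\varphi(\mathbf x,t)\cdot\sup D^\pm_\varphi(\mathbf x,t).$$

### 3.2 Asynchronous Temporal Robustness

**Definition 3.2 (Asynchronous temporal robustness).** Set $\theta^\pm_\top:=+\infty$ and, for $p\in AP$,
$$\theta^\pm_p(\mathbf x,t):=\chi_p(\mathbf x,t)\cdot\sup D^\pm_p(\mathbf x,t).$$
Extend $\theta^\pm$ to all formulas by (1), with value set $\overline{\mathbb R}$.

The values for $\top$ and for empty index sets are the standard ones, left implicit in [11]. If $\mathbb T=\mathbb Z$, every finite robustness value is an integer.

**Example 1.** Let $\mathbb T=\mathbb R$, $x_t:=-t$ and $p:=(x\ge0)$. Then $\theta^+_p(\mathbf x,t)$ equals $-t$ for $t\le0$ and $-\infty$ for $t>0$. An arbitrarily small time shift can therefore change the robustness by an infinite amount. For $\varphi:=\Diamond_{(0,1]}p$ we get
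$$\theta^+_\varphi(\mathbf x,-2)=\sup_{t'\in(-2,-1]}(-t')=2,$$
and this supremum is not attained.

## 4 Soundness of Temporal Robustness for Pairs of Signals

Example 1 shows that the robustness of a shifted signal need not be close to that of the original. We therefore keep only the truth value of the second signal. The results of this section are proved in Appendix A.

**Theorem 4.1 (Product inequality).** *Let $\mathbf x,\mathbf y:\mathbb T\to X$ be signals and let $0\le c<\infty$. If*
$$\chi_\varphi(\mathbf y,t)\,\theta^\pm_\varphi(\mathbf x,t)\ge-c\qquad\text{for all }t\in\mathbb T\tag{2}$$
*holds whenever $\varphi$ is a predicate, then it holds for every STL formula $\varphi$.*

The case $\mathbf y=\mathbf x$ and $c=0$ is the soundness theorem [11, Theorem 4.5].

**Corollary 4.2 (Soundness).** *For every formula $\varphi$, signal $\mathbf x$ and time $t$,*
$$\chi_\varphi(\mathbf x,t)\,\theta^\pm_\varphi(\mathbf x,t)\ge0.$$
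*Thus positive robustness implies satisfaction, and negative robustness implies violation. Satisfaction implies nonnegative robustness, and violation implies nonpositive robustness.*

## 5 Robustness with Respect to Time Shifts

We now turn to shifted signals. The results of this section are proved in Appendix B.

**Definition 5.1 (Shifted signals [11]).** Let $\bar\tau=(\tau_1,\dots,\tau_L)$ with all $\tau_k\ge0$. We write $\mathbf x^{\leftrightarrows\bar\tau}$ for any signal such that
$$\chi_{p_k}(\mathbf x^{\leftrightarrows\bar\tau},s)=\chi_{p_k}(\mathbf x,s\pm\tau_k)\qquad\text{for all }k\text{ and all }s\in\mathbb T.$$
It is called *early* for the sign $+$ and *late* for the sign $-$. If all $\tau_k$ equal $\tau$, the shift is *synchronous* and we write $\mathbf x^{\leftrightarrows\tau}$.

A synchronously shifted signal always exists, since $s\mapsto x_{s\pm\tau}$ is one.

### 5.1 Synchronous Temporal Robustness

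The synchronous robustness marks where a common shift first changes the truth value.

**Theorem 5.2 ([11, Section 5.1]).** *Let $\varphi$ be a formula, $\mathbf x$ a signal and $t$ a time. Put*
$$B:=\{\tau\ge0:\ \chi_\varphi(\mathbf x^{\leftrightarrows\tau},t)\ne\chi_\varphi(\mathbf x,t)\}.$$

*(a) Let $\mathbb T=\mathbb R$ and $0\le r\le\infty$. Then $|\eta^\pm_\varphi(\mathbf x,t)|=r$ if and only if $B$ is disjoint from $[0,r)$ and, when $r<\infty$, meets $[r,r+\epsilon)$ for every $\epsilon>0$.*

*(b) Let $\mathbb T=\mathbb Z$ and $r\in\mathbb Z_{\ge0}$. Then $|\eta^\pm_\varphi(\mathbf x,t)|=r$ if and only if $B$ is disjoint from $[0,r]$ and contains $r+1$.*

### 5.2 Asynchronous Temporal Robustness

The following is the main theorem. Its proof does not use Theorem 5.2.

**Theorem 5.3 (Time-shift theorem [11, Section 5.2]).** *Let $\varphi$ be an STL formula over $AP$, let $\mathbf x:\mathbb T\to X$ be a signal, and let $t\in\mathbb T$. Put $r:=|\theta^\pm_\varphi(\mathbf x,t)|$, which may be infinite. Suppose that*

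*(a) $\tau_1,\dots,\tau_L\in[0,r)$, or*

*(b) $\mathbb T=\mathbb Z$, $r<\infty$ and $\tau_1,\dots,\tau_L\in[0,r]$.*

*Then*
$$\chi_\varphi(\mathbf x^{\leftrightarrows\bar\tau},t)=\chi_\varphi(\mathbf x,t).$$

**Example 1 (cont.).** After an advance by $\tau$, the predicate $p$ holds exactly on $(-\infty,-\tau]$. Hence $\Diamond_{(0,1]}p$ remains true at time $-2$ exactly when $\tau<2=r$. The endpoint $r$ therefore cannot be included in continuous time.

**Remark 5.4.** The proof treats each predicate and each time separately. It applies unchanged to time-dependent shifts $\tau_k(s)$, provided that they all lie in $[0,c]$ for one finite $c<r$, or in $[0,r]$ in case (b). The functions $\tau_k$ need not be continuous or monotone.

Taking all shifts equal relates the two notions of robustness, as in [11, Theorems 4.7 and 4.10].

**Corollary 5.5.** *For every formula $\varphi$, signal $\mathbf x$ and time $t$, the function $\chi_\varphi(\mathbf x,\cdot)$ is constant on $t\pm[0,r)$, where $r:=|\theta^\pm_\varphi(\mathbf x,t)|$. If $\mathbb T=\mathbb Z$ and $r<\infty$, it is constant on $t\pm[0,r]$. In all cases,*
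$$|\theta^\pm_\varphi(\mathbf x,t)|\le|\eta^\pm_\varphi(\mathbf x,t)|.$$

## 6 Conclusions

The time-shift theorem rests on two facts. A shift of size at most $c$ can flip a predicate only where its robustness for that direction is at most $c$ in absolute value. Written as a lower bound on a product, this property is preserved by negation and suprema, so it passes from predicates to formulas. Continuous and discrete time differ only in the choice of $c$.

## A Proofs of Section 4

### A.1 Proof of Theorem 4.1

Call a pair $(b,a)\in\{\pm1\}\times\overline{\mathbb R}$ *good* if $ba\ge-c$. Negating both entries leaves the product unchanged, so it preserves good pairs.

The entrywise supremum of any family of good pairs $(b_i,a_i)$, possibly empty, is good:

- If some $b_j=1$, then $(\sup_i b_i)(\sup_i a_i)=\sup_i a_i\ge a_j\ge-c$.
- Otherwise every $a_i\le c$, so $(\sup_i b_i)(\sup_i a_i)=-\sup_i a_i\ge-c$.

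Since $\inf_i z_i=-\sup_i(-z_i)$, entrywise infima preserve good pairs as well.

The pairs $\big(\chi_\varphi(\mathbf y,t),\theta^\pm_\varphi(\mathbf x,t)\big)$ are good for predicates by assumption, and the pair $(1,+\infty)$ for $\top$ is good. By (1), the pairs of any other formula are obtained from those of its subformulas by entrywise negations, suprema and infima. By induction on $\varphi$, all of them are good. ∎

### A.2 Proof of Corollary 4.2

For a predicate $p$ we have $\chi_p(\mathbf x,t)\,\theta^\pm_p(\mathbf x,t)=\sup D^\pm_p(\mathbf x,t)\ge0$. Apply Theorem 4.1 with $\mathbf y=\mathbf x$ and $c=0$. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 5.2

The rules (1) commute with time translation, as one sees by translating $t$, $t'$ and $t''$ together. Hence the identity
$$\chi_\varphi(\mathbf x^{\leftrightarrows\tau},t)=\chi_\varphi(\mathbf x,t\pm\tau)\qquad\text{for all }t\in\mathbb T\tag{3}$$
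passes from predicates to all formulas. It follows that $D^\pm_\varphi(\mathbf x,t)$ consists of those $\tau\ge0$ that are smaller than every element of $B$. Its supremum $|\eta^\pm_\varphi(\mathbf x,t)|$ is therefore $\inf B$ if $\mathbb T=\mathbb R$, and $\inf B-1$ if $\mathbb T=\mathbb Z$. The condition on $B$ in (a) says exactly that $\inf B=r$, and the one in (b) that $\inf B=r+1$. ∎

### B.2 Proof of Theorem 5.3

Write $\mathbf y:=\mathbf x^{\leftrightarrows\bar\tau}$. If $r=0$, then (a) cannot occur, and in (b) the signals $\mathbf x$ and $\mathbf y$ agree on all predicates, hence on $\varphi$.

Let $r>0$. Put $c:=\max_k\tau_k$ in case (a), and $c:=r-1$ in case (b). In both cases $0\le c<r$, and every element of $\mathbb T$ that is smaller than some $\tau_k$ is at most $c$.

We check (2) for a predicate $p_k$ at a time $s$. By Definitions 3.2 and 5.1,
$$\chi_{p_k}(\mathbf y,s)\,\theta^\pm_{p_k}(\mathbf x,s)=\chi_{p_k}(\mathbf x,s\pm\tau_k)\,\chi_{p_k}(\mathbf x,s)\cdot\sup D^\pm_{p_k}(\mathbf x,s).$$
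If the two truth values on the right agree, the product is nonnegative. If they differ, every element of $D^\pm_{p_k}(\mathbf x,s)$ is smaller than $\tau_k$. The supremum is then at most $c$, and the product is at least $-c$.

Theorem 4.1 now gives
$$\chi_\varphi(\mathbf y,t)\,\theta^\pm_\varphi(\mathbf x,t)\ge-c>-r.$$
The left side is $r$ or $-r$, so it is $r$. Thus $\chi_\varphi(\mathbf y,t)$ is the sign of the nonzero value $\theta^\pm_\varphi(\mathbf x,t)$. The same holds for $\mathbf x$ in place of $\mathbf y$, since zero shifts are allowed. Hence $\chi_\varphi(\mathbf y,t)=\chi_\varphi(\mathbf x,t)$. ∎

### B.3 Proof of Corollary 5.5

Let $J:=[0,r]$ if $\mathbb T=\mathbb Z$ and $r<\infty$, and let $J:=[0,r)$ otherwise. For $\tau\in J$, identity (3) and Theorem 5.3 give
$$\chi_\varphi(\mathbf x,t\pm\tau)=\chi_\varphi(\mathbf x^{\leftrightarrows\tau},t)=\chi_\varphi(\mathbf x,t).$$
So $\chi_\varphi(\mathbf x,\cdot)$ is constant on $t\pm J$, and $J\cup\{0\}\subseteq D^\pm_\varphi(\mathbf x,t)$. Taking suprema yields $r\le|\eta^\pm_\varphi(\mathbf x,t)|$. ∎
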